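# A Short Proof of Sparsity and Asymptotic Normality for Penalized Finite Mixtures of Regressions

Claude

*Autonomous unpublished manuscript*

Covariates in finite mixture of regression (FMR) models are often selected by penalized likelihood. The basic justification is a theorem of Khalili and Chen (2007), which states that root-$n$ consistent maximizers are sparse and asymptotically normal. We give a short proof for regular models of fixed dimension whose order is known or consistently estimated. The proof expands the score once and compares it with the slopes of the penalty. It needs no existence theorem and no auxiliary estimator, and it covers every root-$n$ consistent local maximizer. Sparsity is proved under the original conditions. Asymptotic normality is proved under the original conditions for penalties that are concave on the positive half-line, such as SCAD and HARD. For other penalties it is proved under a local uniformity condition that the original argument uses tacitly. A counterexample shows that the normality statement is false if this condition is simply dropped.

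KEY WORDS: Concave penalty; Local maximizer; Mixture model; Oracle property; Variable selection.

## 1. INTRODUCTION

When a population consists of several unobserved groups, each with its own regression, a *finite mixture of regression* (FMR) model is a natural description of the data (McLachlan and Peel 2000). A covariate may matter in one group and not in another, so the candidate submodels quickly become too numerous to compare one by one.

Khalili and Chen (2007), hereafter KC, addressed this problem by adapting the penalties of Tibshirani (1996) and Fan and Li (2001), weighting the penalty on each component by its mixing proportion. Their main result, Theorem 2, says that a root-$n$ consistent maximizer estimates the zero coefficients as exactly zero and is asymptotically normal in the remaining parameters. Later work treats many covariates (Städler, Bühlmann, and van de Geer 2010) and an overspecified number of components (Khalili, Liu, Nguyen, and Ho 2026).

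Such results are usually proved in one of two ways. The first, due to Fan and Li (2001) and followed by Fan and Peng (2004) and KC, constructs a consistent local maximizer, expands the likelihood to obtain sparsity, and then expands the score and the gradient of the penalty in the reduced model. The second, used by Knight and Fu (2000) and Kinoshita and Yoshida (2019), proves weak convergence of the rescaled criterion as a random function and passes to its global maximizer.

In this article we shorten the first route to one expansion and two comparisons. Near the true parameter, the score is of order $\sqrt n$. The penalty is much steeper than this in a coefficient whose true value is zero, which gives sparsity. In the remaining parameters the penalty is affine up to a remainder with a small Lipschitz constant. The score at a local maximum must therefore nearly equal the slope of the affine part, which gives normality. No maximizer is constructed, no random function has to converge, and the penalty need not be differentiable at the estimate. Every root-$n$ consistent local maximizer is covered, whereas the comparison of function values in KC's sparsity proof applies to points that maximize over a whole root-$n$ neighborhood.

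One qualification is unavoidable. KC's conditions restrict the derivatives of the penalty only *at* the true nonzero coefficients, but their Taylor expansions need control *near* those points. Read literally, their normality statement is false, as we show in Section 5. We state the missing control as condition P$_3$ and prove that it follows from KC's conditions whenever the penalty is concave on $[0,\infty)$. All three penalties in their article are of this kind. The rest of their Theorem 2 needs no added condition.

Several ingredients are borrowed. The score expansion goes back to Cramér (1946). The sparsity step is the sign argument of Fan and Li (2001, lemma 1), written for increments. The optimality condition is an elementary case of Fermat's rule for Lipschitz functions (Clarke 1990), whose generalized gradients were used in penalized estimation by Gauss and Nagler (2024). Condition (D) of Fan and Peng (2004) serves the same purpose as P$_3$, through a Lipschitz second derivative. Conclusions valid for all consistent local maximizers, or all stationary points, appear in other settings in Feng, Li, and Ying (2013) and Loh and Wainwright (2017). Our contribution is the shortened argument, its treatment of the weighted penalty, the automatic verification of P$_3$ for concave penalties, and the counterexample.

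Sections 2 and 3 set out the model and the estimator. Section 4 states the results, Section 5 gives the counterexample, and Section 6 concludes. The Appendix contains the regularity conditions and complete proofs.

## 2. THE MIXTURE MODEL

Let $\mathbf Z_i=(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $\mathbf Z=(\mathbf x,Y)$, where $\mathbf x$ has $P$ entries. An FMR model of order $K$ gives $\mathbf Z$ the density

$$f(\mathbf z;\boldsymbol\Psi)=f(\mathbf x)\sum_{k=1}^K\pi_k f\{y;h(\mathbf x^\tau\boldsymbol\beta_k),\phi_k\}.$$

Here $h$ is a known link, the $\phi_k$ are dispersion parameters, and the $\pi_k$ are positive and sum to 1. The covariate density $f(\mathbf x)$ does not involve the parameter

$$\boldsymbol\Psi=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_K,\phi_1,\dots,\phi_K,\pi_1,\dots,\pi_{K-1}),$$

which ranges over an open set $\boldsymbol\Omega$. Both $K$ and $P$ are fixed. We fix a labeling of the components and write $\boldsymbol\Psi_0$ for the true parameter, with entries $\beta^0_{kj}$, $\pi_k^0$, and so on.

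Throughout, $\|\cdot\|$ is the maximum norm, and $B(s)$ is the cube $\{\boldsymbol\Psi:\|\boldsymbol\Psi-\boldsymbol\Psi_0\|\le s\}$.

## 3. THE PENALIZED LIKELIHOOD ESTIMATOR

Let $l_n(\boldsymbol\Psi)=\sum_i\log f(\mathbf Z_i;\boldsymbol\Psi)$. This differs from the conditional log-likelihood by a term free of $\boldsymbol\Psi$. The criterion of KC is

$$\tilde l_n(\boldsymbol\Psi)=l_n(\boldsymbol\Psi)-\mathbf p_n(\boldsymbol\Psi),\qquad \mathbf p_n(\boldsymbol\Psi)=\sum_{k=1}^K\sum_{j=1}^P\pi_k\,p_{nk}(\beta_{kj}).\tag{1}$$

Their three examples have $p_{nk}(0)=0$, are symmetric and continuous, and have the following derivatives for $\beta>0$, where $\gamma_{nk}>0$ and $a>2$:

- LASSO: $p'_{nk}(\beta)=\sqrt n\,\gamma_{nk}$.
- HARD: $p'_{nk}(\beta)=2\sqrt n\,(\gamma_{nk}-\sqrt n\beta)_+$.
- SCAD: $p'_{nk}(\beta)=\sqrt n\,\min\{\gamma_{nk},(a\gamma_{nk}-\sqrt n\beta)_+/(a-1)\}$.

Each derivative is nonincreasing, so each penalty is concave on $[0,\infty)$.

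*Definition 1.* An estimator $\hat{\boldsymbol\Psi}_n$ is a *root-$n$ maximizer* if $\hat{\boldsymbol\Psi}_n-\boldsymbol\Psi_0=O_p(n^{-1/2})$ and, with probability tending to 1, it is a local maximizer of $\tilde l_n$.

A root-$n$ consistent global maximizer is a special case.

## 4. ASYMPTOTIC PROPERTIES

Write $\boldsymbol\Psi=(\boldsymbol\Psi_1,\boldsymbol\Psi_2)$, where $\boldsymbol\Psi_2$ lists the regression coefficients whose true value is zero. Thus $\boldsymbol\Psi_0=(\boldsymbol\Psi_{01},\mathbf 0)$. Let $\mathbf I$ be the Fisher information at $\boldsymbol\Psi_0$. Its block $\mathbf I_1$ for $\boldsymbol\Psi_1$ is the information in the reduced model. We write $\mathbf p_n'$ and $\mathbf p_n''$ for the gradient and Hessian of $\boldsymbol\Psi_1\mapsto\mathbf p_n(\boldsymbol\Psi_1,\mathbf 0)$.

With maxima taken over $\mathcal A=\{(k,j):\beta_{kj}^0\ne0\}$, put

$$a_n=\max\frac{p_{nk}(\beta^0_{kj})}{\sqrt n},\qquad b_n=\max\frac{|p'_{nk}(\beta^0_{kj})|}{\sqrt n},\qquad c_n=\max\frac{|p''_{nk}(\beta^0_{kj})|}{n},$$

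and let $r_n=n^{-1/2}(1+b_n)$. As in KC, the derivatives in these expressions are assumed to exist. KC's conditions on the penalty are the following.

**P$_0$.** Each $p_{nk}$ is symmetric, vanishes at 0, and is nondecreasing on $[0,\infty)$. It is twice differentiable on $(0,\infty)$ outside a finite set.

**P$_1$.** $a_n=o(1+b_n)$ and $c_n=o(1)$.

**P$_2$.** $\lambda_n=\min_k\inf p'_{nk}(\beta)/\sqrt n\to\infty$, where the infimum is over the points of differentiability in $(0,n^{-1/2}\log n]$.

The uniformity condition is as follows.

**P$_3$.** For every $M>0$ and $(k,j)\in\mathcal A$, the function

$$\rho_{nkj}(\beta)=p_{nk}(\beta)-p_{nk}(\beta^0_{kj})-p'_{nk}(\beta^0_{kj})(\beta-\beta^0_{kj})$$

has Lipschitz constant $o(nr_n)$ on the interval $|\beta-\beta^0_{kj}|\le Mr_n$.

Suppose that $p''_{nk}$ exists and is $o(n)$ uniformly on these intervals, rather than only at their centers. Then $|\rho'_{nkj}|\le Mr_n\sup|p''_{nk}|=o(nr_n)$, and P$_3$ holds. This uniform reading of $c_n=o(1)$ is the one that KC's Taylor expansions use. For concave penalties no such reading is needed.

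**Proposition 1.** *Suppose that P$_0$ holds, that $a_n=o(1+b_n)$, and that each $p_{nk}$ is concave on $[0,\infty)$. Then $a_n\to0$, $b_n\to0$, and P$_3$ holds.*

The first theorem shows that the estimators under study exist. It corresponds to KC's Theorem 1, and the proof of Theorem 2 does not use it.

**Theorem 1.** *Assume the regularity conditions A$_1$–A$_4$ of the Appendix, together with P$_0$, P$_1$, and P$_3$. Suppose also that the $p_{nk}$ are continuous and that $r_n\to0$. Then there is an estimator $\hat{\boldsymbol\Psi}_n$ with $\hat{\boldsymbol\Psi}_n-\boldsymbol\Psi_0=O_p(r_n)$ that is a local maximizer of $\tilde l_n$ with probability tending to 1.*

The second theorem is the main result.

**Theorem 2.** *Assume A$_1$–A$_4$, P$_0$, and P$_2$, and let $K$ be known in parts a and b.*

*a. For every $M>0$, with probability tending to 1,*

$$\tilde l_n(\boldsymbol\Psi_1,\boldsymbol\Psi_2)<\tilde l_n(\boldsymbol\Psi_1,\mathbf 0)\quad\text{for all }\boldsymbol\Psi\in B(M/\sqrt n)\text{ with }\boldsymbol\Psi_2\ne\mathbf 0.$$

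*b. Every root-$n$ maximizer $\hat{\boldsymbol\Psi}_n=(\hat{\boldsymbol\Psi}_1,\hat{\boldsymbol\Psi}_2)$ has the following properties.*

1. *Sparsity: $\Pr(\hat{\boldsymbol\Psi}_2=\mathbf 0)\to1$.*
2. *Asymptotic normality: If P$_1$ holds, and either the $p_{nk}$ are concave on $[0,\infty)$ or P$_3$ holds, then*

$$\sqrt n\left\{\Big[\mathbf I_1-\frac{\mathbf p_n''(\boldsymbol\Psi_{01})}{n}\Big](\hat{\boldsymbol\Psi}_1-\boldsymbol\Psi_{01})+\frac{\mathbf p_n'(\boldsymbol\Psi_{01})}{n}\right\}\xrightarrow{d}\mathrm N(\mathbf 0,\mathbf I_1).\tag{2}$$

*c. Parts a and b remain true when $K$ is replaced by an estimator $\hat K_n$ with $\Pr(\hat K_n=K)\to1$.*

The proof gives slightly more than (2). Let $\mathbf S_n=l_n'(\boldsymbol\Psi_0)/\sqrt n$, let $\mathbf S_{n1}$ be its block for $\boldsymbol\Psi_1$, and let $\mathbf g_n=\mathbf p_n'(\boldsymbol\Psi_{01})/\sqrt n$. Under A$_1$–A$_4$, P$_0$, P$_2$, and P$_3$, the existence of a root-$n$ maximizer forces $b_n=O(1)$, and every such maximizer satisfies

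$$\sqrt n\,\mathbf I_1(\hat{\boldsymbol\Psi}_1-\boldsymbol\Psi_{01})+\mathbf g_n=\mathbf S_{n1}+o_p(1).\tag{3}$$

Condition P$_1$ then serves only to make the Hessian term in (2) vanish, so the sign of that term is immaterial.

For concave penalties satisfying P$_0$–P$_2$, Proposition 1 gives $\mathbf g_n\to\mathbf 0$. Hence (3) becomes the oracle limit

$$\sqrt n(\hat{\boldsymbol\Psi}_1-\boldsymbol\Psi_{01})\xrightarrow{d}\mathrm N(\mathbf 0,\mathbf I_1^{-1}).\tag{4}$$

This applies, for example, to SCAD and HARD when $\gamma_{nk}/\log n\to\infty$ and $\gamma_{nk}=o(n^{1/4})$.

## 5. A COUNTEREXAMPLE

The centering in (2) depends on the slope of the penalty at the true coefficients. That slope can be changed on an interval so short that the estimator almost never falls in it. The centering then moves while the estimator does not.

**Proposition 2.** *Consider any FMR model that satisfies A$_1$–A$_4$ and has a nonzero regression coefficient. There are continuous penalties satisfying P$_0$–P$_2$, and a root-$n$ maximizer for these penalties, such that (2) fails.*

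Thus no proof can establish (2) from P$_0$–P$_2$ alone. We do not claim that P$_3$ is the weakest possible repair.

## 6. CONCLUSION

In regular FMR models of fixed dimension, sparsity and asymptotic normality follow from comparing the score with the slopes of the penalty. The only probabilistic input is the expansion already needed for the ordinary maximum likelihood estimator. For concave penalties this proves KC's Theorem 2 under its original conditions. For other penalties the normality statement needs a further assumption, and P$_3$ suffices.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

The conditions on the model are those of KC, except that the last two are required only at $\boldsymbol\Psi_0$.

**A$_1$.** The support of $f(\mathbf z;\boldsymbol\Psi)$ is the same for all $\boldsymbol\Psi\in\boldsymbol\Omega$, and the density determines $\boldsymbol\Psi$ apart from the labels of the components.

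**A$_2$.** For almost every $\mathbf z$, the density has partial derivatives in $\boldsymbol\Psi$ up to order three.

**A$_3$.** On a neighborhood of $\boldsymbol\Psi_0$, the first and second partial derivatives of $f$ are bounded in absolute value by $M_1(\mathbf z)$, and the third partial derivatives of $\log f$ by $M_2(\mathbf z)$. Here $\int M_1<\infty$ and $E\,M_2(\mathbf Z)<\infty$.

**A$_4$.** The second-moment matrix $\mathbf I$ of the score of one observation at $\boldsymbol\Psi_0$ is finite and positive definite.

Put $\pi_*=\min_k\pi_k^0/2$. The entry of $\sqrt n\,\mathbf g_n$ is $\pi_k^0p'_{nk}(\beta^0_{kj})$ for $\beta_{kj}$, is $\sum_j\{p_{nk}(\beta^0_{kj})-p_{nK}(\beta^0_{Kj})\}$ for $\pi_k$, and is 0 for $\phi_k$. Therefore

$$\pi_*b_n\le\|\mathbf g_n\|\le Pa_n+b_n.\tag{A.1}$$

### The Score and the Penalty

**Lemma A.1.** *Under A$_1$–A$_4$, $\mathbf S_n\xrightarrow{d}\mathrm N(\mathbf 0,\mathbf I)$. For any positive constants $s_n\to0$, uniformly on $B(s_n)$,*

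$$l_n'(\boldsymbol\Psi)=\sqrt n\,\mathbf S_n-n\mathbf I(\boldsymbol\Psi-\boldsymbol\Psi_0)+o_p(ns_n).$$

*Proof.* The bound $M_1$ allows us to differentiate $\int f=1$ twice under the integral sign. Hence, at $\boldsymbol\Psi_0$, the gradient of $\log f(\mathbf Z;\cdot)$ has mean $\mathbf 0$ and its Hessian has mean $-\mathbf I$. The central limit theorem gives the first claim, and the law of large numbers gives $l_n''(\boldsymbol\Psi_0)=-n\mathbf I+o_p(n)$.

On $B(s_n)$, every entry of $l_n''(\boldsymbol\Psi)-l_n''(\boldsymbol\Psi_0)$ is bounded by a constant times $s_n\sum_iM_2(\mathbf Z_i)=o_p(n)$. Now integrate $l_n''$ along the segment from $\boldsymbol\Psi_0$ to $\boldsymbol\Psi$. ∎

**Lemma A.2.** *Assume P$_0$ and P$_3$, and let $s_n\to0$ with $s_n=O(r_n)$. On $\|\boldsymbol\Psi_1-\boldsymbol\Psi_{01}\|\le s_n$,*

$$\mathbf p_n(\boldsymbol\Psi_1,\mathbf 0)=\mathbf p_n(\boldsymbol\Psi_0)+\sqrt n\,\mathbf g_n^\tau(\boldsymbol\Psi_1-\boldsymbol\Psi_{01})+R_n(\boldsymbol\Psi_1),$$

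*where $R_n(\boldsymbol\Psi_{01})=0$ and $R_n$ has Lipschitz constant $o(nr_n)$.*

*Proof.* Substituting the definition of $\rho_{nkj}$ into (1) gives the exact formula

$$R_n=\sum_{(k,j)\in\mathcal A}\big\{p'_{nk}(\beta^0_{kj})(\pi_k-\pi_k^0)(\beta_{kj}-\beta^0_{kj})+\pi_k\,\rho_{nkj}(\beta_{kj})\big\}.$$

The first term has Lipschitz constant $O(\sqrt n\,b_ns_n)=o(nr_n)$. By P$_3$ and $\rho_{nkj}(\beta^0_{kj})=0$, both $|\rho_{nkj}|$ and its Lipschitz constant are $o(nr_n)$ on the region. Since $\pi_k\le1$, the second term also has Lipschitz constant $o(nr_n)$. ∎

### Proof of Proposition 1

Let $t=|\beta^0_{kj}|>0$. By concavity and monotonicity, every chord of $p_{nk}$ within $[t/2,\infty)$ has slope between 0 and

$$\frac{p_{nk}(t/2)}{t/2}\le\frac{2\sqrt n\,a_n}{t}.$$

Thus $b_n=O(a_n)=o(1+b_n)$, which gives $b_n\to0$ and then $a_n\to0$. In particular $r_n\sim n^{-1/2}$, so the intervals in P$_3$ eventually lie in $\{|\beta|\ge t/2\}$. On them, $\rho_{nkj}$ has Lipschitz constant at most $\sqrt n(2a_n/t+b_n)=o(nr_n)$. ∎

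### Proof of Theorem 1

This is the boundary argument of Fan and Li (2001). Fix $M$ and write $\boldsymbol\Psi=\boldsymbol\Psi_0+r_n\mathbf u$ with $\|\mathbf u\|\le M$. Apply both lemmas with $s_n=Mr_n$, integrating the first. Since $\mathbf p_n(\boldsymbol\Psi)\ge\mathbf p_n(\boldsymbol\Psi_1,\mathbf 0)$, we obtain, uniformly in $\mathbf u$,

$$\frac{\tilde l_n(\boldsymbol\Psi)-\tilde l_n(\boldsymbol\Psi_0)}{nr_n^2}\le\frac{\mathbf S_n^\tau\mathbf u-\mathbf g_n^\tau\mathbf u_1}{1+b_n}-\frac12\mathbf u^\tau\mathbf I\mathbf u+o_p(1).$$

By (A.1) and P$_1$, the first term on the right is at most $W_n\|\mathbf u\|$, where $W_n=O_p(1)$ does not depend on $M$. Let $G_n(M)$ be the event that $B(Mr_n)\subset\boldsymbol\Omega$, that $\tilde l_n$ is continuous on this cube, and that $\tilde l_n<\tilde l_n(\boldsymbol\Psi_0)$ on its boundary. Since $\mathbf I$ is positive definite, $\liminf_n\Pr\{G_n(M)\}\to1$ as $M\to\infty$.

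Let $m$ be the least positive integer for which $G_n(m)$ occurs. Take $\hat{\boldsymbol\Psi}_n$ to be the lexicographically first maximizer of $\tilde l_n$ on $B(mr_n)$, or $\boldsymbol\Psi_0$ if there is no such integer. Then $m$ exists with probability tending to 1 and is $O_p(1)$. The maximizer is interior to the cube, so it is a local maximizer. ∎

### Proof of Theorem 2

Fix $M$ and put $B=B(M/\sqrt n)$. Lemma A.1 gives $\sup_B\|l_n'\|=O_p(\sqrt n)$. A root-$n$ maximizer is interior to $B$ with probability as near 1 as we wish, once $M$ and $n$ are large. It therefore suffices to argue on this event for each fixed $M$.

*Parts a and b.1.* Take $n$ so large that $\log n\ge M$ and all $\pi_k\ge\pi_*$ on $B$. The increment of a nondecreasing function is at least the integral of its derivative, so

$$p_{nk}(t)-p_{nk}(s)\ge\lambda_n\sqrt n\,(t-s),\qquad 0\le s<t\le M/\sqrt n.$$

By P$_2$, the event $E_n=\{\sup_B\|l_n'\|<\pi_*\lambda_n\sqrt n\}$ has probability tending to 1.

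Suppose that $E_n$ occurs. Take any $\boldsymbol\Psi\in B$, and move a nonzero entry $\beta_{kj}$ of $\boldsymbol\Psi_2$ toward 0 by an amount $\delta\in(0,|\beta_{kj}|]$. The point stays in $B$. The penalty falls by at least $\pi_*\lambda_n\sqrt n\,\delta$, while $l_n$ changes by less than this. Hence $\tilde l_n$ strictly increases.

Moving the nonzero entries all the way to 0, one after another, proves part a. Taking $\delta$ arbitrarily small shows that no point of $B$ with $\boldsymbol\Psi_2\ne\mathbf 0$ is a local maximizer, which proves part b.1.

*Part b.2.* By Proposition 1, P$_3$ holds under either hypothesis. Apply Lemma A.2 with $s_n=M/\sqrt n$, and let $L_n=o(nr_n)$ be the Lipschitz constant of $R_n$. By part b.1, with probability tending to 1, $\hat{\boldsymbol\Psi}_2=\mathbf 0$ and $\hat{\boldsymbol\Psi}_1$ is a local maximizer of $F-R_n$, where

$$F(\boldsymbol\Psi_1)=l_n(\boldsymbol\Psi_1,\mathbf 0)-\sqrt n\,\mathbf g_n^\tau\boldsymbol\Psi_1$$

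is differentiable. For each coordinate vector $\mathbf e$ and all small $\delta$ of either sign,

$$F(\hat{\boldsymbol\Psi}_1+\delta\mathbf e)-F(\hat{\boldsymbol\Psi}_1)\le R_n(\hat{\boldsymbol\Psi}_1+\delta\mathbf e)-R_n(\hat{\boldsymbol\Psi}_1)\le L_n|\delta|.$$

Hence $\|F'(\hat{\boldsymbol\Psi}_1)\|\le L_n$. Dividing by $\sqrt n$ gives

$$\frac1{\sqrt n}\frac{\partial l_n(\hat{\boldsymbol\Psi}_n)}{\partial\boldsymbol\Psi_1}=\mathbf g_n+o_p(1+b_n).\tag{A.2}$$

The left side is $O_p(1)$, so (A.1) yields $\pi_*b_n\le O_p(1)+o_p(1+b_n)$. This is impossible along a subsequence on which $b_n\to\infty$. Thus $b_n=O(1)$, and the error in (A.2) is $o_p(1)$. By Lemma A.1, the left side of (A.2) equals $\mathbf S_{n1}-\sqrt n\,\mathbf I_1(\hat{\boldsymbol\Psi}_1-\boldsymbol\Psi_{01})+o_p(1)$. This proves (3).

Finally, the only nonzero entries of $\mathbf p_n''(\boldsymbol\Psi_{01})/n$ have the forms

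$$\pi_k^0\,p''_{nk}(\beta^0_{kj})/n=O(c_n)\qquad\text{and}\qquad\pm p'_{nk}(\beta^0_{kj})/n=O(b_n/\sqrt n).$$

Both tend to 0. The left side of (2) is therefore $\mathbf S_{n1}+o_p(1)$, which converges in distribution to $\mathrm N(\mathbf 0,\mathbf I_1)$.

*Part c.* On $\{\hat K_n=K\}$ the criterion is (1). Off this event, replace the criterion by (1) and the estimator by $\boldsymbol\Psi_0$. A change on an event of vanishing probability affects neither Definition 1 nor any conclusion, so parts a and b apply. ∎

### Proof of Proposition 2

Start by giving every component the penalty

$$q_n(\beta)=|\beta|+n^{2/3}\min(|\beta|,n^{-1/3}).$$

It is continuous and is concave on $[0,\infty)$. It satisfies P$_0$–P$_2$, because for large $n$ we have $a_n=O(n^{-1/6})$, $b_n=n^{-1/2}$, $c_n=0$, and $\lambda_n\ge n^{1/6}$. By Proposition 1 and Theorems 1 and 2, it has a root-$n$ maximizer $\hat{\boldsymbol\Psi}_n$ that satisfies (4).

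Let $t$ be the absolute value of a nonzero true coefficient. Define a continuous function $w_n\ge0$ that rises from 0 with slope $\sqrt n$ on $[t-n^{-2},t+n^{-2}]$, then falls with slope $-1$ until it reaches 0, and vanishes elsewhere. Its height is $2n^{-3/2}$, and its support $J_n$ is an interval of length at most $4n^{-3/2}$. For large $n$, put

$$\bar q_n(\beta)=q_n(\beta)+w_n(|\beta|).$$

Since $q_n$ has slope 1 on $J_n$, the new penalty is nondecreasing on $[0,\infty)$. It has $a_n=O(n^{-1/6})$, $b_n\to1$, $c_n=0$, and the same $\lambda_n$. It therefore satisfies P$_0$–P$_2$.

The limit in (4) has a density, and $J_n$ has length $o(n^{-1/2})$. Hence, with probability tending to 1, no $|\hat\beta_{kj}|$ lies in $J_n$. On that event the new criterion equals the old one at $\hat{\boldsymbol\Psi}_n$ and is nowhere larger. So $\hat{\boldsymbol\Psi}_n$ is also a root-$n$ maximizer for $\bar q_n$.

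For the new penalty, $\mathbf p_n''(\boldsymbol\Psi_{01})/n\to\mathbf 0$ and $\mathbf g_n\to\mathbf g$. The vector $\mathbf g$ has entry $\pi_k^0\operatorname{sign}(\beta^0_{kj})$ wherever $|\beta^0_{kj}|=t$, and 0 elsewhere. By (4), the left side of (2) converges in distribution to $\mathrm N(\mathbf g,\mathbf I_1)$, with $\mathbf g\ne\mathbf 0$. ∎
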